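# Sharp Limits of Sliced-Wasserstein Feature Screening with a High-Dimensional Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the response dimension $m$ can be in the screening procedure of Li, Yu, and Meng (2023), whose theory keeps $m$ fixed. We analyze their order-one statistic, averaged exactly over all directions, for $d$ features and $2n$ observations with $m\to\infty$ and $n/m\to\infty$. For standardized sub-Gaussian features and an isotropic response obeying a variance bound for quadratic forms, we find the first-order behavior of the statistic under arbitrary dependence. When the population gap has its largest possible order, $1/m$, rank consistency holds throughout this class if and only if $n\gg m^{3/2}+m\log d$. We then obtain exact constants for a Gaussian response and identically distributed features, when the inactive features are independent noise and each of finitely many active features depends on one linear index of the response. If $b$ is the weakest active correlation, the threshold is $6m\log d/b^2$ when $1\ll\log d\ll\sqrt m$ and $\pi^2m\log d/b^2$ when $\log d\gg\sqrt m$. In this model, multiplying the features by a positive power of $m$ does not remove the $m\log d$ barrier.

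**Keywords:** Lower bound; Minimum model size; Multivariate response; Optimal transport; Rank consistency

## 1. Introduction

Many studies record a large number of outcomes together with a larger number of candidate predictors. Marginal screening (Fan and Lv 2008) reduces such a problem by scoring each predictor separately and retaining the highest scores. Scores that characterize independence, such as distance correlation (Li, Zhong, and Zhu 2012), do so without a regression model.

Li, Yu, and Meng (2023) introduced a score of this kind that is computed by projecting and sorting. Their sliced-Wasserstein dependency (SWD) compares the joint law of a feature and the response with the product of the marginals. They proved sure screening and rank consistency, allowing $\log d$ to grow almost as fast as $n$ under light tails. Multivariate responses are a main attraction of the method, but its guarantees treat the response dimension $m$ as a constant.

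Existing results do not determine the price of letting $m$ grow. The empirical sliced 1-Wasserstein distance has dimension-free error of order $n^{-1/2}$ for isotropic log-concave laws (Nietert et al. 2022), and sliced two-sample tests attain separation $n^{-1/2}$ on bounded supports (Tran and Schreuder 2025). However, slicing also weakens the signal (Tran et al. 2024; Semenenko et al. 2025). In our setting the signal is at most of order $1/m$, so an error bound of order $n^{-1/2}$ requires $n\gg m^2$ and gives no lower bound. Precise high-dimensional analyses exist for distance and kernel statistics (Zhu et al. 2020; Chakraborty and Zhang 2021; Zhang, Zhang, and Zhou 2023). They use a U-statistic structure that the empirical SWD lacks.

In this article, we determine that price in the regime $m\to\infty$, $n/m\to\infty$, for standardized sub-Gaussian features and the isotropic responses of Condition A below. There are two obstructions. The first is a bias that depends on the marginal law of the feature and dominates the score when $n\ll m^{3/2}$. The second is the difference between a feature's means in the two half-samples used by the estimator. It forces $n\gtrsim m\log d$ even when all features have the same law. For the Gaussian-response model of Condition C, we compute the constant in this threshold and the exponent of the minimum model size below it. To our knowledge, neither threshold has been identified before.

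Section 2 recalls the statistic, and Section 3 describes its behavior as $m$ diverges. Section 4 gives the screening thresholds, and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2. Preliminaries

### 2.1. The Empirical Sliced-Wasserstein Dependency

Let $X$ be a scalar feature and $\mathbf y\in\mathbb R^m$ the response. Split $2n$ iid observations into halves. Write $(X_i,\mathbf y_i)_{i\le n}$ for the first half and $(\tilde X_i)_{i\le n}$ for the feature values in the second. For $\theta=(\theta_0,\theta_y)\in\mathbb R\times\mathbb R^m$, let

$$S_\theta(t)=\sum_{i=1}^n\Big[\mathbf 1\{\theta_0X_i+\theta_y^\top\mathbf y_i\le t\}-\mathbf 1\{\theta_0\tilde X_i+\theta_y^\top\mathbf y_i\le t\}\Big].$$

On the line, the 1-Wasserstein distance $W_1$ is the $L^1$ distance between distribution functions. The statistic of Li, Yu, and Meng is therefore

$$T=\widehat{\mathrm{SWD}}_1(X,\mathbf y)=\frac1n\iint|S_\theta(t)|\,dt\,d\sigma(\theta),\tag{1}$$

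where $\sigma$ is uniform on the unit sphere. Its population version $\mathrm{SWD}_1(X,\mathbf y)$ has $\mathbb ES_\theta(t)$ in place of $S_\theta(t)$. As in their theory, we take the integral over $\theta$ to be exact.

Moving the absolute value outside the integral over $t$ gives

$$T\ge|\Delta|\int|\theta_0|\,d\sigma\ge \frac{c|\Delta|}{\sqrt m},\qquad \Delta=\frac1n\sum_{i=1}^n(X_i-\tilde X_i).\tag{2}$$

### 2.2. Notation

**Throughout, $m\to\infty$ and $n/m\to\infty$.** When several features $X_1,\dots,X_d$ are considered, $T_k$ and $\Delta_k$ refer to the $k$th one. Positive constants $c,C$ may change between lines and do not depend on $n,m,d$.

Let $\varphi$ be the standard normal density, and let $g_0,g_1,\xi$ be independent standard normal variables. Our limits are expressed through

$$\Psi(a,b,r,s)=\mathbb E\int\Big|g_0\{a+bg_1t+r(t^2-1)\}\varphi(t)+s\,\xi\sqrt{|g_0|\varphi(t)}\Big|\,dt$$

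and the constants

$$c_0=\Psi(0,0,0,1)=\frac{2^{3/2}\Gamma(3/4)}{\pi^{3/4}}\approx1.469,\qquad c_1=\frac{\mathbb E|g_0|^{3/2}}{\sqrt{2\pi}}\int\varphi^{3/2}\approx0.177.$$

We will also use the identity $\int t^2\varphi^{3/2}=\frac23\int\varphi^{3/2}$.

## 3. Sliced-Wasserstein Dependency in Diverging Dimension

We restrict the marginal laws and leave the dependence arbitrary.

**Condition A.** There is a constant $K$ such that:

(A1) $\mathbb EX_k=0$, $\mathbb EX_k^2=1$, and $\mathbb E\exp(X_k^2/K)\le2$ for every $k$.

(A2) $\mathbb E\mathbf y=0$, $\operatorname{Cov}(\mathbf y)=I_m$, and $\operatorname{Var}(\mathbf y^\top B\mathbf y)\le K\|B\|_F^2$ for every symmetric matrix $B$.

Condition A2 is the second-order correlation condition of Bobkov, Chistyakov, and Götze (2020). It holds for independent standardized coordinates with bounded fourth moments, whether discrete or continuous.

Define

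$$b_k=\|\mathbb EX_k\mathbf y\|,\qquad r_k=\frac{\operatorname{Cov}(X_k,\|\mathbf y\|^2)}{2\sqrt m},\qquad G_k=\mathbb E|X_k-\tilde X_k|.$$

Under Condition A, $b_k\le1$ and $|r_k|\le\sqrt K/2$. The Gini mean difference $G_k$ is bounded away from zero and infinity.

**Theorem 1.** *Assume Condition A, and let $s_k=(G_km^{3/2}/n)^{1/2}$. Uniformly in $k$ and in the joint law of $(X_k,\mathbf y)$:*

1. $m\,\mathrm{SWD}_1(X_k,\mathbf y)=\Psi(0,b_k,r_k,0)+o(1)$.
2. $m\,\mathbb ET_k=\Psi(0,b_k,r_k,s_k)+o(1+s_k)$.
3. $\Pr(m|T_k-\mathbb ET_k|>x)\le2\exp(-cnx^2/m)$ *for all $x>0$.*

To leading order, the population score sees only the covariance with $\mathbf y$ and the covariance with $\|\mathbf y\|^2$. This parallels the reduction of energy distance to means and traces (Chakraborty and Zhang 2021). It rests on the near-normality of typical projections (Sudakov 1978; Diaconis and Freedman 1984), which Nadjahi et al. (2021) applied to sliced distances.

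When $n=o(m^{3/2})$, the leading term of the empirical score does not involve the dependence at all. For each $k$, Theorem 1 gives

$$T_k=\{c_0+o_P(1)\}\sqrt{G_k}\;m^{-1/4}n^{-1/2}.$$

**Example 1.** Let $\mathbf y$ be uniform on $\{-1,1\}^m$. Let $X_1$ equal its first coordinate, and let $X_2\sim N(0,1)$ be independent of $\mathbf y$. If $n\le m^{3/2}/2$, then $\Pr(T_2>T_1)\to1$. Pure noise thus outranks an exact copy of a response coordinate, although both features have mean zero and variance one.

To verify this, note that $b_1=G_1=1$, $r_1=0$, and $s_2=(4/\pi)^{1/4}s_1>1.06s_1$. Integrating out $(g_1,\xi)$ and using $\sqrt{u^2+v^2}\le u+v^2/(2u)$ gives

$$\Psi(0,1,0,s_1)\le c_0s_1+\frac{2c_1}{3s_1}\le(c_0+0.06)s_1,$$

because $s_1^2\ge2$. In contrast, $\Psi(0,0,0,s_2)>(c_0+0.08)s_1$.

## 4. Limits of Feature Screening

Let $\mathcal A$ index the active features, on which the conditional law of $\mathbf y$ depends. We assume $1\le|\mathcal A|<d$. Define

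$$N=\#\Big\{k\notin\mathcal A:\ T_k\ge\min_{j\in\mathcal A}T_j\Big\}.$$

The smallest model obtained by thresholding that contains $\mathcal A$ has size $|\mathcal A|+N$. A lower bound on $N$ therefore applies to every cutoff, including data-driven ones. We call the procedure *rank consistent* if $\Pr(N=0)\to1$.

### 4.1. The Order of the Sample Size

By Theorem 1, a population gap can have order at most $1/m$. We assume that this order is attained.

**Condition B.**

$$\liminf_{n\to\infty}\ m\Big\{\min_{k\in\mathcal A}\mathrm{SWD}_1(X_k,\mathbf y)-\max_{k\notin\mathcal A}\mathrm{SWD}_1(X_k,\mathbf y)\Big\}>0.$$

This is Condition B.2 of Li, Yu, and Meng (2023), rescaled for diverging $m$.

**Theorem 2 (Rank consistency).**

(I) *If $n/(m^{3/2}+m\log d)\to\infty$, then $\Pr(N=0)\to1$ for every sequence of models satisfying Conditions A and B.*

(II) *If $n/(m^{3/2}+m\log d)$ is bounded, there is a sequence of models satisfying Conditions A and B, with one active feature, for which $\Pr(N=0)\to0$.*

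### 4.2. The Exact Threshold for a Common Marginal Law

The leading bias cancels from comparisons when all features have the same law. We now study this more favorable case.

**Condition C.**

(C1) $\mathbf y\sim N(0,I_m)$. All features have one fixed law satisfying A1, with Gini mean difference $G$.

(C2) The inactive features are mutually independent, and jointly independent of the response and the active features.

(C3) The set $\mathcal A$ is fixed. For each $k\in\mathcal A$ there is a unit vector $u_k$ such that $(X_k,u_k^\top\mathbf y)$ is independent of the projection of $\mathbf y$ onto $u_k^\perp$. The values $b_k$ are fixed, and $b=\min_{k\in\mathcal A}b_k>0$.

Condition C3 covers features that are jointly Gaussian with $\mathbf y$, as well as their signs.

One may try to improve the procedure by giving the feature more weight in the projections. To include this option, in this subsection we let

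$$T_k=\widehat{\mathrm{SWD}}_1(m^\gamma X_k,\mathbf y),\qquad s_n=\big(Gm^{3/2-\gamma}/n\big)^{1/2},$$

for a fixed $\gamma\ge0$. The original procedure has $\gamma=0$. The choice $\gamma=1/2$ gives the feature the same total variance as the response.

Put

$$\Omega_s(a,b)=\begin{cases}\Psi(a,b,0,s),&0\le s<\infty,\\ a^2+\tfrac23b^2,&s=\infty.\end{cases}$$

Both $\Omega_s(\cdot,0)$ and $\Omega_s(0,\cdot)$ are even, continuous, unbounded, and strictly increasing on $[0,\infty)$. Hence a unique $a_*>0$ solves $\Omega_s(a_*,0)=\Omega_s(0,b)$. Define $I(b,s)=a_*^2/4$. Since $a_*=2b/\pi$ at $s=0$ and $a_*^2=2b^2/3$ at $s=\infty$,

$$I(b,0)=b^2/\pi^2,\qquad I(b,\infty)=b^2/6.$$

**Theorem 3 (Minimum model size).** *Assume Condition C.*

(I) *Let $0\le\gamma<1/2$ and $s_n\to s\in[0,\infty]$. For every $\eta>0$, with probability tending to one,*

$$\Big\lfloor d\,e^{-\{I(b,s)+\eta\}n/m}\Big\rfloor\le N\le d\,e^{-\{I(b,s)-\eta\}n/m}.$$

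*For $\gamma=0$, the same holds for ranking by the empirical sliced-Wasserstein correlation, $T_k/\{\widehat{\mathrm{SWD}}_1(X_k,X_k)\widehat{\mathrm{SWD}}_1(\mathbf y,\mathbf y)\}^{1/2}$.*

(II) *Let $\gamma\ge1/2$. There is a constant $C$ such that $N\ge\lfloor de^{-Cn/m}\rfloor$ with probability tending to one.*

**Corollary 1 (Sharp threshold).** *Assume Condition C, $d\to\infty$, and $n/(m\log d)\to\ell\in[0,\infty]$. Let $\gamma=0$, and suppose that one of the following two regimes holds:*

$$\ell_*=\begin{cases}6/b^2,&\text{if }\log d/\sqrt m\to0,\\ \pi^2/b^2,&\text{if }\log d/\sqrt m\to\infty.\end{cases}$$

*If $\ell>\ell_*$, the procedure is rank consistent. If $\ell<\ell_*$, then*

$$N=d^{\,1-\ell/\ell_*+o_P(1)}.$$

*When $\ell=0$, the conclusion $N=d^{1-o_P(1)}$ holds for every fixed $\gamma\ge0$, with no restriction on $\log d/\sqrt m$.*

For $0<\ell<\infty$, the corollary follows because $s_n^2\sim G\sqrt m/(\ell\log d)$. For $\ell\in\{0,\infty\}$, apply Theorem 3 along subsequences on which $s_n$ converges.

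**Remark 1.** The barrier belongs to the procedure. Under Condition C, consider the classical score $\|\sum_iX_{ik}\mathbf y_i\|^2/\sum_iX_{ik}^2$, with $0/0=0$. For an inactive feature it is stochastically at most $\chi_m^2$. For an active feature it exceeds $nb^2/2$ plus a $\chi_{m-1}^2$ variable, with probability tending to one. Chi-square tail bounds give rank consistency when $d\to\infty$ and $n\ge Cb^{-2}(\sqrt{m\log d}+\log d)$. If $\log d\asymp m$, this score succeeds whenever $n/m\to\infty$, whereas SWD screening needs $n\gtrsim m^2$.

## 5. Conclusion

Under Conditions A and B, rank consistency of SWD screening extends to a diverging response dimension exactly as far as $m^{3/2}+m\log d=o(n)$. Under Condition C, the threshold has order $m\log d$ with an explicit constant, and polynomial upweighting of the features cannot lower that order.

Our analysis concerns the order-one statistic with exact averaging over directions and $n/m\to\infty$. It does not cover strongly anisotropic responses, or estimators that force the two half-samples to have the same empirical marginals. The proofs suggest the latter as a natural starting point for an improved method.

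## Appendix: Proofs

### A.1. Sums of Signed Indicators

Let $S=\sum_i\eta_i$, where the $\eta_i\in\{-1,0,1\}$ are independent. Put

$$\mu=\mathbb ES,\qquad\lambda=\sum_i\mathbb E\eta_i^2,\qquad\nu=\sum_i(\mathbb E\eta_i)^2,$$

and define

$$H(\lambda,\mu)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-e^{-\lambda(1-\cos\tau)}\cos(\mu\sin\tau)}{1-\cos\tau}\,d\tau.$$

**Lemma 1.** *Let $\mu_0\in\mathbb R$ and $\lambda_0>0$.*

(a) *We have*

$$\Big|\mathbb E|S|-\mathbb E|\mu_0+\sqrt{\lambda_0}\,\xi|\Big|\le C\Big(|\mu-\mu_0|+|\sqrt\lambda-\sqrt{\lambda_0}|+\sqrt\nu+\lambda_0^{1/4}\Big).$$

(b) *If each $\eta_i$ is either almost surely nonnegative or almost surely nonpositive, then*

$$\big|\mathbb E|S|-H(\lambda_0,\mu)\big|\le C\frac{\nu+|\lambda-\lambda_0|}{\sqrt{\lambda_0}}.$$

(c) *For all $\lambda>0$ and real $\mu$, we have $0\le H(\lambda,0)\le C\sqrt\lambda$ and $0\le H(\lambda,\mu)-H(\lambda,0)\le C\mu^2/\sqrt\lambda$. If $\lambda\to\infty$ and $\mu^2/\lambda\to0$, this difference is $\{1+o(1)\}\mu^2/\sqrt{2\pi\lambda}$.*

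*Proof.* (a) Let $v^2=\lambda-\nu=\operatorname{Var}S$. The $L^1$ Berry–Esseen inequality (Goldstein 2010) bounds the $W_1$ distance between the law of $S$ and $N(\mu,v^2)$ by $v^{-2}\sum_i\mathbb E|\eta_i-\mathbb E\eta_i|^3\le2$. That distance is also at most $2v$. Now use $|v-\sqrt\lambda|\le\sqrt\nu$ and $\min(1,v)\le|\sqrt\lambda-\sqrt{\lambda_0}|+\lambda_0^{1/4}$.

(b) For integers $j$, Fejér's identity states that

$$|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\tau}{1-\cos\tau}\,d\tau.$$

Thus $H(\lambda,\mu)$ is the mean absolute value of a difference of independent Poisson variables, the difference having mean $\mu$ and variance $\lambda$.

Let $q_i=\mathbb E\eta_i$. The characteristic function of $\eta_i$ is $1+z_i$, where $z_i=|q_i|(e^{\pm i\tau}-1)$. We have $|1+z_i-e^{z_i}|\le q_i^2(1-\cos\tau)$. Both $|1+z_i|$ and $|e^{z_i}|$ are at most $\exp\{-(|q_i|-q_i^2)(1-\cos\tau)\}$. Telescoping the products gives

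$$\big|\mathbb E|S|-H(\lambda,\mu)\big|\le C\nu\int_{-\pi}^\pi e^{-(\lambda-\nu)(1-\cos\tau)}d\tau.$$

If $\lambda-\nu\ge\lambda_0/2$, this is at most $C\nu/\sqrt{\lambda_0}$. Otherwise $\nu+|\lambda-\lambda_0|\ge\lambda_0/2$. In that case, both $\mathbb E|S|$ and $H(\lambda,\mu)$ lie in $[|\mu|,|\mu|+\sqrt\lambda]$, and $\sqrt\lambda\le3(\nu+|\lambda-\lambda_0|)/\sqrt{\lambda_0}$. Finally, $|\partial_\lambda H|\le C/\sqrt\lambda$ allows us to replace $\lambda$ by $\lambda_0$.

(c) Substitute $\tau=z/\sqrt\lambda$, use $1-\cos\tau\asymp\tau^2$, and apply dominated convergence. ∎

### A.2. A Local Expansion for Random Projections

Fix a feature satisfying Condition A and drop its index. Let $g\sim N(0,I_m)$ be independent of $g_0$. Put $U=\mathbf y/\sqrt m$, $\varepsilon=g_0/\sqrt m$, and $\beta=\mathbb EX\mathbf y$. In this subsection, $\mathbb E$ averages over the data and $\mathbb E_g$ over $g$.

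Let $J$ be the interval between $X$ and $\tilde X$. With $\zeta_0=1$ and $\zeta_1=\operatorname{sgn}(X-\tilde X)$, define

$$p_j(t)=|\varepsilon|^{-1}\mathbb E\big[\zeta_j\mathbf 1\{t\in g^\top U+\varepsilon J\}\big],\qquad j=0,1.$$

**Lemma 2.** *With $Q=|g_0|^{-1/2}+|g_0|^3$,*

$$\mathbb E_g\int\Big|\sqrt m\,p_1(t)-\{(g^\top\beta)t+r(t^2-1)\}\varphi(t)\Big|dt\le CQm^{-1/40},$$

$$\mathbb E_g\int\Big|\sqrt{p_0(t)}-\sqrt{G\varphi(t)}\Big|dt\le CQm^{-1/10}.$$

*Proof.* **Step 1: moment bounds.** Let $M=1+|X|+|\tilde X|$, $D=\|U\|^2-1$, and $\chi=\mathbf 1\{|D|\le1/2\}$. Primes denote independent copies, and $\rho=U^\top U'$. Condition A gives

$$\|M\|_4\le C,\quad \mathbb ED^2\le\frac Cm,\quad \|1-\chi\|_4+\|\chi D\|_4\le Cm^{-1/4},\quad\mathbb E\rho^4\le\frac C{m^2}.\tag{3}$$

For the last bound, apply A2 to rank-one matrices and then to the identity. By duality, every square-integrable complex variable $f$ satisfies

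$$\|\mathbb EfU\|\le\frac{\|f\|_2}{\sqrt m},\qquad\|\mathbb EfUU^\top\|_F\le\frac{|\mathbb Ef|}{\sqrt m}+\frac{C\|f\|_2}{m}.\tag{4}$$

Let $\bar p_j$ be $p_j$ with $\chi$ inserted in the expectation. Then $\int|p_j-\bar p_j|\le\mathbb EM(1-\chi)\le Cm^{-3/4}$.

The Fourier transform of $\bar p_j$ is $\mathbb E(\chi A_\tau e^{i\tau g^\top U})$, where $A_\tau=\zeta_j\int_Je^{i\tau\varepsilon x}dx$. Note that

$$|A_\tau|\le M,\qquad|A_\tau-A_0|\le|\tau\varepsilon|M^2,\qquad\int|A_\tau|^2d\tau\le\frac{2\pi M}{|\varepsilon|}.\tag{5}$$

Set $f_\tau=\chi A_\tau e^{-\tau^2\|U\|^2/2}$. Expand the Fourier transform as $\sum_{l\ge0}P_l$ in Hermite polynomials of $g$. The components are orthogonal, and

$$P_0=\mathbb Ef_\tau,\qquad P_1=i\tau g^\top\mathbb E(f_\tau U),\qquad \mathbb E_g|P_l|^2=\frac{\tau^{2l}}{l!}\mathbb E\big(f_\tau\overline{f'_\tau}\rho^l\big).$$

**Step 2: degrees at least three.** The quantity

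$$e^{-\tau^2(\|U\|^2+\|U'\|^2)/2}\sum_{l\ge3}\frac{(\tau^2|\rho|)^l}{l!}$$

is always at most one. When $\chi=\chi'=1$ and $|\rho|\le1/4$, it is at most $\tau^6|\rho|^3e^{-\tau^2/4}$. By (3), (5), and Hölder's inequality,

$$\begin{aligned}\mathbb E_g\int\Big|\sum_{l\ge3}P_l\Big|^2d\tau&\le C\,\mathbb E(MM'|\rho|^3)+\frac C{|\varepsilon|}\mathbb E\big[\sqrt{MM'}\,\mathbf 1\{|\rho|>1/4\}\big]\\&\le Cm^{-3/2}+C|\varepsilon|^{-1}m^{-7/4}\le CQ^2m^{-5/4}.\end{aligned}$$

**Step 3: degrees at most two.** Write $\Pi$ for a bound of the form $C(1+|g_0|)(1+|\tau|)^Ce^{-\tau^2/4}$. On $\{\chi=1\}$,

$$e^{-\tau^2\|U\|^2/2}=e^{-\tau^2/2}(1-\tau^2D/2)+O(\tau^4D^2e^{-\tau^2/4}).$$

By (3), each of $\mathbb EM(1-\chi)$, $\mathbb EM|D|(1-\chi)$, and $\mathbb EM\chi D^2$ is $O(m^{-3/4})$. Also $\mathbb EM^2|D|=O(m^{-1/2})$. Together with (5), these bounds give

$$P_0=e^{-\tau^2/2}\Big\{\mathbb EA_\tau-\frac{\tau^2}2\mathbb E(A_0D)\Big\}+O(m^{-3/4}\Pi).$$

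Similarly, (3) and (5) give $\|f_\tau-A_0e^{-\tau^2/2}\|_2\le m^{-1/4}\Pi$. By (4), with errors measured in $L^2(g)$,

$$P_1=i\tau e^{-\tau^2/2}g^\top\mathbb E(A_0U)+O(m^{-3/4}\Pi),\qquad P_2=O\big(\tau^2m^{-1/2}|P_0|+m^{-1}\Pi\big).$$

For $j=1$, we have $\mathbb EA_\tau=0$, because $X$ and $\tilde X$ have the same law. Moreover $\mathbb E(A_0U)=\beta/\sqrt m$ and $\mathbb E(A_0D)=2r/\sqrt m$. In particular, $P_2=O(m^{-1}\Pi)$.

For $j=0$, we obtain $P_0+P_1+P_2=Ge^{-\tau^2/2}+O(m^{-1/2}\Pi)$.

Let $p_0^*=G\varphi$ and $p_1^*=m^{-1/2}\{(g^\top\beta)t+r(t^2-1)\}\varphi$. Plancherel's theorem now yields

$$\mathbb E_g\|\bar p_0-p_0^*\|_{L^2}\le CQm^{-1/2},\qquad\mathbb E_g\|\bar p_1-p_1^*\|_{L^2}\le CQm^{-5/8}.$$

**Step 4: tails.** We have

$$\mathbb E_g\int|t|^3|p_j|\le\mathbb E_g\mathbb E\big[M(|g^\top U|+|\varepsilon|M)^3\big]\le CQ,$$

and the bound $CQ$ also holds for $p_j^*$. Split the integrals at $|t|=m^{1/5}$ and use Cauchy–Schwarz on the central part. This gives

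$$\mathbb E_g\|p_1-p_1^*\|_{L^1}\le CQm^{-21/40},\qquad\mathbb E_g\|p_0-p_0^*\|_{L^1}\le CQm^{-2/5}.$$

The first bound is the first assertion. For the second, use $|\sqrt{p_0}-\sqrt{p_0^*}|\le|p_0-p_0^*|^{1/2}$ and the same split. Apply Cauchy–Schwarz on both parts, with weight $|t|^3$ in the tails. ∎

### A.3. Proof of Theorem 1

By homogeneity, replacing $\theta$ in (1) by $(g_0,g)/\sqrt m$ changes the statistic and its population version by a deterministic factor $1+O(1/m)$.

Put $\kappa=m/n$. For this direction and almost every $t$, the parameters of $S_\theta(t)$ satisfy

$$\kappa\mu=-g_0\sqrt m\,p_1,\qquad\kappa\sqrt\lambda=s_k\sqrt{|g_0|p_0/G_k},\qquad\nu=\mu^2/n.$$

Since $g^\top\beta\sim N(0,b_k^2)$, part 1 follows from Lemma 2.

For part 2, apply Lemma 1(a), defining $\mu_0,\lambda_0$ by putting $p_j^*$ in place of $p_j$. Multiply by $\kappa$, integrate over $t$, and average over the direction. The four error terms are

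$$O(m^{-1/40}),\qquad O(s_km^{-1/10}),\qquad O(n^{-1/2}),\qquad O(\sqrt{\kappa s_k}).$$

Their sum is $o(1+s_k)$.

For part 3, we use the martingale argument of Yurinskii (1974). By (1), $T$ is the $L^1(dt\,d\sigma)$ norm of a sum of independent terms. The $i$th term has norm at most $|X_i-\tilde X_i|/(n\sqrt m)$. Hence the $i$th Doob martingale difference is bounded in absolute value by $(|X_i-\tilde X_i|+G_k)/(n\sqrt m)$. It is conditionally sub-Gaussian with variance proxy $C/(n^2m)$, and Chernoff's bound completes the proof. This argument holds for any response and any $m\ge1$. ∎

### A.4. Proof of Theorem 2

(I) Here $\max_ks_k\to0$, and $\Psi$ is $c_0$-Lipschitz in $s$. Theorem 1 and a union bound give $m\max_k|T_k-\mathrm{SWD}_1(X_k,\mathbf y)|\to0$ in probability. Condition B then gives the claim.

(II) Suppose $n\le L(m^{3/2}+m\log d)$. Let $\mathbf y$ be uniform on $\{-1,1\}^m$. Let $X_1$ be its first coordinate times an independent random sign with mean $b>0$. Let $X_2,\dots,X_d$ be independent standard normal noise. Conditions A and B hold. With $s_1=m^{3/4}/\sqrt n$, Theorem 1 gives

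$$mT_1\le c_0s_1+b+o_P(1+s_1),\qquad mT_2\ge1.06c_0s_1-o_P(1+s_1).$$

Fix $\eta>0$ with $L\eta^2\le1/2$. Along indices with $s_1\ge\eta$, we have $\Pr(T_2>T_1)\to1$ provided $b<0.05c_0\eta$.

Along indices with $s_1<\eta$, we have $n\le2Lm\log d$, so $d\to\infty$. The variables $\Delta_k$, $k\ge2$, are independent $N(0,2/n)$. By (2), $m\max_{k\ge2}T_k\ge c/\sqrt L$ with probability tending to one, for an absolute constant $c$. Choose $\eta$, and then $b$, small enough that also $c_0\eta+b<c/\sqrt L$. ∎

### A.5. An Expansion Valid on the Moderate Deviation Scale

Assume Condition C, $0\le\gamma<1/2$, and $s_n\to s$. Put

$$h=m^{\gamma-1/2},\qquad V_k=m^{1-\gamma}T_k,\qquad a_k=\sqrt m\,\Delta_k.$$

Let $v_n=1$ if $s<\infty$, and $v_n=c_1/s_n$ if $s=\infty$. Since $s_n^2h=Gm/n\to0$ and $m^{-1/2}\le h\to0$,

$$(1+s_n)m^{-1/2}\le(1+s_n)h=o(v_n).\tag{6}$$

**Lemma 3.** *There is a deterministic sequence $C_n=O(1+s_n)$, common to all features, with the following property. For each fixed $L>0$ and each $k$, outside an event of probability $O(e^{-Ln/m})$,*

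$$|a_k|\le C,\qquad V_k=C_n+v_n\{\Omega_s(a_k,b_k)+o(1)\}.$$

*The constants and the deterministic bound on the $o(1)$ term may depend on $L$, but not on $k$.*

*Proof.* Drop the index $k$. Take $u$ from C3, or take any unit vector if the feature is inactive. Put $Y_i=u^\top\mathbf y_i$, with the sign of $u$ chosen so that $\mathbb EX_iY_i=b$. Within this proof, $b$ denotes $b_k$.

**Step 1: truncation.** Let $M_i=\max(|X_i|,|\tilde X_i|,|Y_i|)$. Sub-Gaussian tails give $\mathbb E\exp(M_i\mathbf 1\{M_i>\log m\})\le1+1/m$ for large $m$. Thus, outside an event of probability $e^{-Ln/m}$,

$$\frac1n\sum_iM_i\mathbf 1\{M_i>\log m\}\le\frac{L+1}m.$$

Replace every triple $(X_i,\tilde X_i,Y_i)$ with $M_i>\log m$ by $(0,0,0)$. This changes $V$ by $O(m^{-1/2})$ and $\Delta$ by $O(1/m)$. We work with the modified triples and keep the original value of $a$.

Let $F_n,\tilde F_n$ be the empirical distribution functions of the $X_i$ and $\tilde X_i$. Bernstein's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality show that, outside an event of probability $O(e^{-Ln/m})$,

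$$|a|+\frac1n\sum_iM_i^3\le C,\tag{7}$$

$$\|F_n-\tilde F_n\|_\infty+\Big|\frac1n\sum_i|X_i-\tilde X_i|-G\Big|+\Big|\frac1n\sum_i(X_i-\tilde X_i)Y_i-b\Big|\le\frac C{\sqrt m}.\tag{8}$$

Indeed, the summands have bounded variances and are $O(\log^3m)$, and truncation changes their means by $O(1/m)$. Condition from now on on triples satisfying these bounds.

**Step 2: averaging over directions.** Write a uniform direction as a normalized Gaussian vector. Factor out the length of its component in $u^\perp$, which has the $\chi_{m-1}$ law. Size-biasing this law gives $\chi_m$, and $\mathbb E\chi_{m-1}/\mathbb E\chi_{m+1}=1-1/m$. Therefore

$$T=\Big(1-\frac1m\Big)\mathbb E_{\varepsilon,\alpha,\omega}\,\frac1n\int|S(t)|\,dt,\tag{9}$$

where

$$S(t)=\sum_i\big[\mathbf 1\{\omega^\top\mathbf y_i+\alpha Y_i+\varepsilon X_i\le t\}-\mathbf 1\{\omega^\top\mathbf y_i+\alpha Y_i+\varepsilon\tilde X_i\le t\}\big].$$

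Here $\omega$ is uniform on the unit sphere of $u^\perp$, $\varepsilon=he_0$, and $\alpha=e_1/\sqrt m$. The pair $(e_0,e_1)$ equals $\sqrt m(g_0,g_1)/R$, with $R\sim\chi_m$, and $g_0,g_1,R,\omega$ are independent. This pair converges to $(g_0,g_1)$ in every fixed $L^q$, $q<\infty$.

Replace the average over $\omega$ in (9) by the average over an orthonormal basis $\omega_1,\dots,\omega_{m-1}$ of $u^\perp$. The variables $\omega_j^\top\mathbf y_i$ are independent standard normals, independent of the triples. Changing one of them changes the resulting statistic by at most $Ch|X_i-\tilde X_i|/(mn)$. By (7) and the bounded differences inequality, its centered moment generating function at $z$ is at most $\exp\{Ch^2z^2/(mn)\}$.

Its conditional mean does not depend on the basis, and $T$ is its average over a uniformly random basis. Jensen's inequality transfers the same bound to $T$. This adapts Hoeffding's (1963) averaging argument for U-statistics. Thus, outside an event of probability $2e^{-Ln/m}$,

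$$|V-\mathbb E(V\mid\text{triples})|\le Cm^{-1/2}=o(v_n).$$

**Step 3: parameters of a slice.** Put $Q=1+|e_0|+|e_1|$ and $\delta=|\varepsilon|+|\alpha|\le hQ$. Since $h$ is a negative power of $m$, directions with $\delta>1/\log m$ have probability smaller than every fixed negative power of $m$. As $n^{-1}\int|S|\le C|\varepsilon|$, they contribute $O(1/m)$ to $V$. We discard them, so that $\delta M_i\le1$ for every $i$.

The $i$th summand of $S(t)$ has a fixed sign, and its conditional mean is

$$q_i(t)=-\varepsilon\int_{\tilde X_i}^{X_i}\varphi(t-\alpha Y_i-\varepsilon x)\,dx.$$

Hence $\mu=\sum q_i$, $\lambda=\sum|q_i|$, and $\nu=\sum q_i^2$. Define

$$\kappa=\frac{\sqrt m}{nh},\qquad\lambda_0=n|\varepsilon|G\varphi(t),\qquad\psi(t)=e^{-2t^2/5}.$$

Then $\kappa\le m/n\to0$ and $\kappa\sqrt{\lambda_0}=s_n\sqrt{|e_0|\varphi}$. Up to the factor $1-1/m$, the statistic $V$ is the average of $\kappa\int|S|$.

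The function $\varphi$ and its first two derivatives at $t-z$ are $O(\psi(t))$ for $|z|\le1$. Taylor's theorem, (7), and (8) give

$$|\lambda-\lambda_0|\le Cn|\varepsilon|hQ\psi,\qquad\nu\le Cn\varepsilon^2\psi^2.$$

Consequently,

$$\kappa\frac{\nu+|\lambda-\lambda_0|}{\sqrt{\lambda_0}}\le Cs_nhQ^2\frac\psi{\sqrt\varphi},\qquad\kappa\sqrt\nu\le C\sqrt{\frac mn}\,Q\psi.\tag{10}$$

The function $\psi/\sqrt\varphi$ is integrable.

To expand $\mu$, use

$$\varphi(t-\alpha Y_i-\varepsilon x)=\varphi(t-\varepsilon x)+\alpha Y_it\varphi(t)+O(|\alpha|\delta M_i^2\psi),\qquad|x|\le M_i.$$

Since $\tilde F_n-F_n$ vanishes outside $[-\log m,\log m]$, (8) also gives

$$\begin{aligned}\frac1n\sum_i\int_{\tilde X_i}^{X_i}\varphi(t-\varepsilon x)\,dx&=\int(\tilde F_n-F_n)(x)\,\varphi(t-\varepsilon x)\,dx\\&=m^{-1/2}\big\{a\varphi(t)+O(hQ\psi\log^2m)\big\}.\end{aligned}$$

Combining these two expansions with (7) and (8), we obtain

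$$\kappa\mu=-e_0(a+be_1t)\varphi(t)+O(hQ^3\psi\log^2m).\tag{11}$$

**Step 4: the case $s<\infty$.** Apply Lemma 1(a) with $\kappa\mu_0=-e_0(a+be_1t)\varphi$. After multiplication by $\kappa$, the first three errors have integrated mean $o(1)$, by (10) and (11). So does the fourth, because

$$\kappa\lambda_0^{1/4}=\sqrt{\kappa s_n}\,(|e_0|\varphi)^{1/4}.$$

The conditional mean of $V$ is therefore $\Psi(a,b,0,s)+o(1)$, uniformly for bounded $a,b$. Take $C_n=0$.

**Step 5: the case $s=\infty$.** We now need accuracy $o(1/s_n)$ in a quantity of size $s_n$. By Lemma 1(b), (10), and (6), replacing $\mathbb E|S(t)|$ by $H(\lambda_0,\mu)$ costs $O(s_nh)=o(v_n)$. Define

$$C_n=\Big(1-\frac1m\Big)\kappa\,\mathbb E\Big[\mathbf 1\{\delta\le1/\log m\}\int H(\lambda_0,0)\,dt\Big].$$

This is the same for every feature, and it is $O(s_n)$ by Lemma 1(c).

For fixed $t$, $e_0\ne0$, and $e_1$, we have $\lambda_0\to\infty$ and $\mu^2/\lambda_0\to0$. Lemma 1(c) and (11) give

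$$s_n\kappa\{H(\lambda_0,\mu)-H(\lambda_0,0)\}=\frac{|e_0|^{3/2}(a+be_1t)^2\varphi^{3/2}}{\sqrt{2\pi}}+o(1),$$

locally uniformly in these variables and uniformly for bounded $a,b$.

The expansions in Step 3 also give $|\kappa\mu|\le C|e_0|Q^2\psi$. By Lemma 1(c), the left side above is therefore at most $CQ^6\psi^2/\sqrt\varphi$. We may thus integrate over $t$ and the direction and pass to the limit. The cross term vanishes, leaving $c_1(a^2+\frac23b^2)+o(1)$. This proves the lemma. ∎

### A.6. Proof of Theorem 3

The variables $X_i-\tilde X_i$ have mean zero, variance two, and a finite moment generating function. Since $m\to\infty$ and $n/m\to\infty$, the moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1) gives, for each fixed $x>0$,

$$\Pr(|a_k|>x)=\exp\Big[-\Big\{\frac{x^2}4+o(1)\Big\}\frac nm\Big].\tag{12}$$

(I) Write $I=I(b,s)$ and apply Lemma 3 with $L=I+\eta$. Call a feature *exceptional* if its expansion fails. There are finitely many active features, and each has $a_k=O_P(\sqrt{m/n})=o_P(1)$. Hence

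$$\min_{k\in\mathcal A}\frac{V_k-C_n}{v_n}\to\Omega_s(0,b)=\Omega_s(a_*,0)$$

in probability.

Choose $0<a_-<a_*<a_+$ with $|a_\pm^2/4-I|<\eta/2$. With probability tending to one, every nonexceptional inactive feature with $|a_k|>a_+$ is counted in $N$, and none with $|a_k|\le a_-$ is counted. The expected number of exceptional features is $O(de^{-(I+\eta)n/m})$. The upper bound follows from (12) and Markov's inequality.

For the lower bound, we need only consider indices with $de^{-(I+\eta)n/m}\ge1$. By C2, the number of inactive features with $|a_k|>a_+$ is binomial. By (12), its mean is eventually at least $de^{-(I+\eta/2)n/m}$, which diverges. It therefore exceeds half its mean with probability tending to one. The number of exceptional features is negligible relative to that mean, by Markov's inequality. This proves the lower bound.

For the correlation, the factor $\widehat{\mathrm{SWD}}_1(\mathbf y,\mathbf y)$ is common to all features. The variables $\widehat{\mathrm{SWD}}_1(X_k,X_k)$ have a common mean, which is at least $\mathrm{SWD}_1(X_1,X_1)>0$ by Jensen's inequality. By the martingale bound in A.3, each is within $Cm^{-1/2}$ of that mean outside an event of probability $2e^{-Ln/m}$.

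Up to a common factor, normalization thus changes $V_k$ by $O((1+s_n)m^{-1/2})$. This is $o(v_n)$ by (6). Lemma 3 and the preceding argument apply unchanged.

(II) Now $h=m^{\gamma-1/2}\ge1$. Fix an active feature, and put $Y=u^\top\mathbf y$ and $\theta_1=u^\top\theta_y$. Removing $\theta_1Y$ from both projected variables makes their laws equal, by C3. Hence

$$\mathrm{SWD}_1(m^\gamma X,\mathbf y)\le2\,\mathbb E|Y|\int|\theta_1|\,d\sigma\le2m^{-1/2}.$$

For a real variable $Z$ with distribution function $F$, the expected $W_1$ error of its empirical law is at most $n^{-1/2}\int\sqrt{F(1-F)}\le C\|Z\|_4/\sqrt n$. The projected variables have fourth-moment norms at most $C(1+m^\gamma|\theta_0|)$. Thus the active score is at most $2m^{-1/2}+O_P(h/\sqrt n)$, which is below $3h/\sqrt m$ with probability tending to one.

By (2), every inactive score is at least $ch|a_k|/\sqrt m$. With probability tending to one, all inactive features with $|a_k|>3/c$ are therefore counted in $N$. Equation (12) and the same binomial argument finish the proof. ∎
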